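# Optimal Learning of Weighted Road Networks and Other Graphs of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing services report travel times, and the networks behind them are weighted and non-planar. We show that such a network can be learned from a quasilinear number of exact distance queries if it is undirected and has *quadratic growth*. This coordinate-free condition holds in the bounded-growth, low-density and bounded-ply models of road networks. For edge lengths at least 1 and diameter $\Phi$, our deterministic algorithm issues $O(n\log n+\varepsilon^{-2}n\log\Phi)$ queries. It returns a subgraph that preserves every distance within a factor $1+\varepsilon$. In particular, it reconstructs every unweighted graph of quadratic growth exactly with $O(n\log n)$ queries, which is optimal.

Dimension two is the threshold. For each integer growth dimension $d\ge2$, polynomial diameter and $n^{-1/d}\le\varepsilon\le 1/(2d)$, the query complexity is $\varepsilon^{-2}n^{2-2/d}$ up to a logarithmic factor. Learning every edge of a weighted network needs $\Omega(n^2)$ queries even for $d=2$. Finally, the Voronoi algorithm of Afshar, Goodrich and Ozel issues $\Omega(n^{5/4})$ expected queries on a subgraph of the square grid, so their cluster-degree conjecture fails in these models.

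**Keywords and phrases** Road Networks, Graph Reconstruction, Distance Queries, Low Density, Spanners

## 1 Introduction

We consider a hidden connected, undirected graph $G=(V,E)$ whose $n$ vertices are known and whose edges have lengths. A *distance oracle* takes two vertices and returns the length of a shortest path between them. We want to recover the roads of $G$ using few calls to the oracle, and we refer to the number of calls as the *query complexity*.

Afshar, Goodrich and Ozel [1] studied this problem for road networks, motivated by missing roads in maps and by attacks on encrypted graphs. For unweighted graphs, they gave an algorithm with expected query complexity $O(d_{\max}^2n\log n)$, where $d_{\max}$ is the largest degree of a cell in a random Voronoi cover. They observed quasilinear behavior on real data, conjectured that $d_{\max}$ is small for road networks and similar graphs, and asked for a matching theorem.

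They also stressed that routing applications need edge lengths, and suggested subdividing the edges. However, this requires the oracle to answer queries at the subdivision points. We give the first quasilinear bound that we know of for the models of road networks listed in Section 2, with edge lengths and with queries at the original vertices only.

### 1.1 Related Prior Results

For unweighted graphs of bounded degree, Kannan, Mathieu and Zhou [13] gave an algorithm with $\tilde O(n^{3/2})$ expected queries. Buraczewski and Gawrychowski [4] recently improved this to $n^{4/3+o(1)}$. Quasilinear bounds are known for several bounded-degree classes, including chordal and outerplanar graphs [13], random regular graphs [16] and graphs of bounded treelength [3, 14]. None of these classes contains the square grids. Bastide and Groenland [2] proved an $\Omega(n\log n)$ lower bound for bounded-degree trees.

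Less is known for weighted graphs with cycles. For maximum degree $\Delta$ and lengths in $[1,W]$, Goodrich, Liu and Panageas [10] use $\tilde O(\Delta^{O(W)}n^{3/2})$ distance and edge-weight queries. Hierarchies of nets approximate a doubling metric with quasilinearly many distance evaluations [12, 15]. Road networks need not be doubling, though: in a comb of cul-de-sacs, a net point can have $\Theta(\sqrt n)$ neighbors.

The closest structural results are the well-separated pair decompositions of Gao and Zhang [9] for unit-ball graphs, where the exponent $2-2/d$ also appears, and of Gudmundsson and Wong [11] for low-density graphs. Both start from a known graph with known coordinates. Our Lemma 5 is a coordinate-free counterpart of their counting arguments, and it uses a length bound of the kind proved in [6].

We borrow three further ideas. Inserting vertices by distance from a root follows [2]. Passing neighbor lists down a hierarchy follows [12, 15]. The halving step in Lemma 3 is a standard search in a directed acyclic graph (e.g., see [18]).

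### 1.2 Our Contributions

We assume throughout that edge lengths are at least 1 and that the oracle is exact. Our bounds use a growth condition with a constant $\lambda$ and a dimension $d\ge2$, defined in Section 2. Road networks correspond to $d=2$.

- **Upper bound.** For $0<\varepsilon\le1$, a deterministic algorithm finds a subgraph of $G$ that stretches all distances by less than $1+\varepsilon$. It issues
$$O\big(\lambda^2n\log n+\lambda\varepsilon^{-2}n^{2-2/d}\log\Phi\big)$$
queries (Theorems 4 and 6). It needs no coordinates, no planarity, no uniqueness of shortest paths, and no knowledge of $\lambda$ or $d$. On unweighted graphs it is exact.
- **Exact routes.** For $d=2$, any $k$ shortest paths can be reported exactly with $k+O(\lambda^2n\log n+\lambda n\log\Phi)$ distance queries in total (Corollary 7). Revealing travel times while withholding routes therefore gives little privacy.
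- **Lower bounds.** For a constant $\lambda$, integer $d$ and $n^{-1/d}\le\varepsilon\le1/(2d)$, even randomized algorithms need $\Omega(\varepsilon^{-2}n^{2-2/d})$ queries (Theorem 9). Unweighted trees of quadratic growth need $\Omega(n\log n)$ queries (Theorem 10). So for $d=2$, constant $\lambda$ and $\varepsilon$, and polynomial diameter, our bound is optimal.
- **The cluster-degree conjecture.** On a comb, the algorithm of [1] issues $\Omega(n^{5/4})$ expected queries, and $d_{\max}=\Omega(n^{1/4})$ with constant probability (Theorem 11).

The main idea is to stop assigning vertices to cells by comparing them with centers. We cut the cells out of a shortest-path tree, so a vertex's cells are known once its parent is known. We look for that parent by binary search in the part of the network learned so far. The search can get stuck, but only at an endpoint of a missing edge. The cells then let us find that edge by a local scan, and the growth condition pays for all the scans together.

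Section 2 gives definitions, Section 3 the algorithm and Section 4 its analysis. Section 5 proves the lower bounds, Section 6 compares our algorithm with that of [1], and Section 7 concludes.

## 2 Preliminaries

A *network* is a simple, connected, undirected graph $G=(V,E)$ with $n\ge2$ vertices and real edge lengths $\ell(e)\ge1$. We write $\delta$ for distance in $G$ and $\delta_H$ for distance in a subgraph $H$. Let $B(v,R)=\{u\in V:\delta(u,v)\le R\}$, and let $\Phi$ be the larger of 2 and the diameter. Logarithms are base 2.

A *$(1+\varepsilon)$-spanner* is a spanning subgraph $H$ with $\delta_H\le(1+\varepsilon)\delta$. An edge $e$ is *$\varepsilon$-essential* if every other path between its endpoints has length at least $(1+\varepsilon)\ell(e)$.

Fix a constant $d\ge2$. A network has **$(\lambda,d)$-growth** if, for every vertex $v$ and all $0<s\le R$,

> at most $\lambda(R/s)^d$ edges of length at least $s$ have an endpoint in $B(v,R)$.

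Taking $s=R=1$ shows that all degrees are at most $\lambda$, so $|E|\le\lambda n$. *Quadratic growth* means $d=2$ and $\lambda=O(1)$.

▶ **Lemma 1.** *Let $c$ and $\sigma$ be constants. Each of the following models has quadratic growth. In (b) and (c), the graph is drawn in the plane with straight edges, crossings are allowed, and $|e|\le\ell(e)\le\sigma|e|$, where $|e|$ is Euclidean length.*

*(a) Bounded growth [8]: the graph is unweighted and $|B(v,R)|\le cR^2$ for all $v$ and all $R\ge1$.*

*(b) Low density [5, 11]: every disk of radius $s$ meets at most $c$ edges with $|e|\ge s$.*

*(c) Bounded ply [7], without exceptional disks: degrees are at most $c$, and no point lies in more than $c$ vertex disks. The disk of a vertex is centered there, and its radius is half the Euclidean length of its longest edge.*

**Proof.** In (a), only $s\le1$ matters, and degrees are below $c$. The number of edges is at most $c^2\max\{1,R\}^2\le c^2(R/s)^2$.

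In (b) and (c), $B(v,R)$ lies in a disk of radius $R$, and the edges we count have $|e|\ge s/\sigma$. For (b), cover this disk by $O((\sigma R/s)^2)$ disks of radius $s/\sigma$. For (c), each endpoint of such an edge has a disk of radius at least $s/(2\sigma)$. By area, at most $c(1+2\sigma R/s)^2$ of these endpoints lie in $B(v,R)$, and each has degree at most $c$. ◀

## 3 Algorithm

Fix $0<\varepsilon\le1$ and put $K=8+32/\varepsilon$. We choose any root $r$ and query the *depth* $h(v)=\delta(r,v)$ of every vertex. We then insert the vertices in order of depth. We maintain the set $U$ of inserted vertices, a subgraph $H$ of $G$ with vertex set $U$, and a tree $T\subseteq H$ spanning $U$ with $\delta_T(r,v)=h(v)$. Answers are stored, so no pair is queried twice.

**Cells.** We regard the edges of $T$ as line segments. The tree path from $r$ to $v$ then has one point at each depth in $[0,h(v)]$. Let $I$ be the least integer with $2^I>\max_vh(v)$. There are $O(\log\Phi)$ *levels* $i=-2,\dots,I$.

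At level $i$, the *band* of $v\in U$ is $j=\lfloor h(v)/2^i\rfloor$. Its *anchor* is the point at depth $\max\{j-1,0\}\cdot2^i$ on its tree path. Vertices with the same band and the same anchor form a *cell*. The *center* of a cell is its first inserted vertex, and $c_i(v)$ denotes the center of the level-$i$ cell of $v$.

Computing cells takes no queries, and $c_i(v)$ never changes. Each vertex is at tree distance less than $2\cdot2^i$ from its anchor, so
$$\delta(v,c_i(v))\le\delta_T(v,c_i(v))<4\cdot2^i. \tag{1}$$
Thus the cells at level $-2$ are single vertices. At every level, band 0 is one cell with center $r$. At level $I$ it is the only cell.

Two level-$i$ centers, possibly equal, are *neighbors* if their distance is at most $K2^i$. We maintain all neighbor pairs and their distances. Since $K\ge16$, we can list, without queries, the set
$$Z_i(y)=\{z\in U:\delta(c_i(z),c_i(y))\le16\cdot2^i\}$$
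for any $y\in U$. By (1),
$$U\cap B(y,8\cdot2^i)\subseteq Z_i(y)\subseteq B(y,24\cdot2^i). \tag{2}$$

The first component of our algorithm is LEARN (Algorithm 1). It inserts the vertices and then makes $H$ exact on all neighbor pairs.

**Algorithm 1** LEARN$(V,\varepsilon)$.

```
1  query h(v) for all v;  U, H, T ← the single vertex r
2  for each w ≠ r, in nondecreasing order of h(w):
3      repeat e ← FIND-EDGE(r, w) and add e to H, until e is incident to w
4      add e to T and w to U, and compute the cells of w
5      for i = I−1 down to −2, if w is a level-i center:
6          query w against every other level-i center q such that
               c_{i+1}(q) and c_{i+1}(w) are neighbors at level i+1
7  for each pair a, b of neighbors, at any level:
8      while δ_H(a,b) > δ(a,b): add FIND-EDGE(a, b) to H
9  return H
```

The second component is FIND-EDGE$(a,b)$ (Algorithm 2), which turns a wrong distance into a missing edge. It is called with $a\in U$ and with $\delta(a,b)$ known.

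Direct an edge $xz$ of $H$ from $x$ to $z$ when $\delta_H(a,z)=\delta_H(a,x)+\ell(xz)$. This gives an acyclic digraph in which $a$ reaches all of $U$. Children and descendants refer to this digraph, and each vertex is its own descendant. For $S\subseteq U$, let $S_x$ be the set of descendants of $x$ that lie in $S$. We use two tests:

- A vertex $x\in U$ is *good* if $\delta_H(a,x)+\delta(x,b)=\delta(a,b)$. Testing this takes one query.
- A vertex $z\ne y$ is *ahead of $y$* if $\delta(y,z)+\delta(z,b)=\delta(y,b)$. Once $\delta(y,b)$ is known, testing this takes two queries.

**Algorithm 2** FIND-EDGE$(a,b)$.

```
1  S ← U
2  loop:
3      x ← a vertex of S with |S_x| > |S|/2 that maximizes δ_H(a,x)
4      if x is not good: S ← S \ S_x
5      else if x has a good child z: S ← S_z
6      else: y ← x and leave the loop
7  for i = −2 up to I:
8      test which vertices of Z_i(y) ∪ {b} are ahead of y
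9      if one that is ahead lies within distance 8·2^i of y:
10         let z be a closest such vertex; return yz, with length δ(y,z)
```

## 4 Correctness and Analysis

▶ **Lemma 2.** *After each insertion, all neighbor pairs and their distances are known. Every query issued for level $i$ in line 6 of Algorithm 1 is between two level-$i$ centers at distance at most $3K2^i$.*

**Proof.** We use induction on insertions and, within an insertion, downward induction on $i$. Level $I$ has only the center $r$. At a lower level, any new pair involves $w$. If $\delta(w,q)\le K2^i$, then (1) gives
$$\delta(c_{i+1}(w),c_{i+1}(q))<(K+16)2^i\le K2^{i+1},$$
so line 6 queries the pair. Conversely, by (1), a queried pair has $\delta(w,q)<K2^{i+1}+16\cdot2^i\le3K2^i$. ◀

▶ **Lemma 3.** *Suppose that all shortest $a$–$b$ paths in $G$ lie within $U\cup\{b\}$. Suppose also that $b\notin U$ or $\delta_H(a,b)>\delta(a,b)$. Then* FIND-EDGE$(a,b)$ *returns an edge $e=yz$ of $G$ that is not in $H$, where $y$ is good, $z\in U\cup\{b\}$ and $\ell(e)=\delta(y,z)$. If degrees are at most $\lambda$, it issues*
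$$O\big(\lambda\log n+|B(y,6\ell(e))|\big)$$
*queries.*

**Proof.** The vertex $a$ is good. If $x$ has a good child $z$, then
$$\delta(a,b)\le\delta_H(a,x)+\delta(x,b)\le\delta_H(a,x)+\ell(xz)+\delta(z,b)=\delta(a,b),$$
so $x$ is good. Hence a vertex that is not good has no good descendant.

The first loop keeps the following invariant: for some good vertex $x_0$, the set $S$ consists of descendants of $x_0$ and contains all its good descendants. Initially $x_0=a$. The vertex in line 3 exists because $S_{x_0}=S$.

Line 4 removes more than half of $S$ and removes no good vertex. In line 5, the invariant gives $z\in S$. Since $z$ is farther from $a$ in $H$ than $x$ is, $|S_z|\le|S|/2$. The invariant then holds with $x_0=z$.

The loop therefore ends within $\log n+1$ rounds, each with at most $\lambda+1$ queries. It ends at a good vertex $y$ with no good child. By hypothesis, $y\ne b$.

Since $y$ is good, it lies on a shortest $a$–$b$ path. So does every vertex ahead of $y$, and thus all such vertices belong to $U\cup\{b\}$. At least one exists, namely $b$. Let $z$ be any vertex ahead of $y$ at minimum distance from $y$.

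An interior vertex of a shortest $y$–$z$ path would be ahead of $y$ and closer. So $e=yz$ is an edge of length $\delta(y,z)$. If $e$ were in $H$, we would have
$$\delta(a,b)\le\delta_H(a,z)+\delta(z,b)\le\delta_H(a,y)+\ell(e)+\delta(z,b)=\delta(a,b).$$
Equality throughout would make $z$ a good child of $y$. Therefore $e\notin H$.

By (2), the second loop returns such an edge at the first level $i\ge-2$ with $\ell(e)\le8\cdot2^i$. This level exists because all distances are below $2\cdot2^I$. We have $8\cdot2^i\le2\ell(e)$, by minimality if $i>-2$ and by $\ell(e)\ge1$ if $i=-2$. By (2) again, every vertex tested in this loop, other than $b$, lies in $B(y,6\ell(e))$. ◀

▶ **Theorem 4.** *For every network $G$ and every $0<\varepsilon\le1$,* LEARN *returns a subgraph $H$ with $\delta_H(u,v)<(1+\varepsilon)\delta(u,v)$ for all $u\ne v$. In particular, $H$ contains every $\varepsilon$-essential edge. If the lengths are integers at most $W$ and $\varepsilon=1/W$, then $H=G$.*

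**Proof.** Consider a call in line 3 of Algorithm 1. Every vertex other than $w$ on a shortest $r$–$w$ path has smaller depth than $w$, so it is in $U$. Thus Lemma 3 applies.

Each call finds a new edge, so eventually an edge $yw$ is returned. Since $y$ is good, $h(y)+\ell(yw)=h(w)$, and $T$ remains a shortest-path tree. In line 8 we have $U=V$, so Lemma 3 applies again. The algorithm therefore terminates with $\delta_H=\delta$ on all neighbor pairs.

Now let $D=\delta(u,v)>0$. Take the least level $i$ with $D\le(K-8)2^i$, which exists since $D<2\cdot2^I$. By (1), the centers $p=c_i(u)$ and $q=c_i(v)$ satisfy $\delta(p,q)<D+8\cdot2^i\le K2^i$. They are neighbors, so $\delta_H(p,q)=\delta(p,q)$.

If $i=-2$, then $p=u$ and $q=v$, and we are done. Otherwise $D>(K-8)2^{i-1}=16\cdot2^i/\varepsilon$, and
$$\delta_H(u,v)\le\delta_T(u,p)+\delta(p,q)+\delta_T(q,v)<D+16\cdot2^i<(1+\varepsilon)D.$$

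Applying this to the endpoints of an $\varepsilon$-essential edge shows that the edge is in $H$.

For the last claim, recall from [10] that an edge is invisible to distance queries if another path between its endpoints is at most as long. As usual, exact learning refers to networks without such edges, which is automatic in the unweighted case. In such a network with integer lengths at most $W$, every other path has length at least $\ell(e)+1$, so every edge is $(1/W)$-essential. ◀

It remains to count the pairs of nearby centers. One center can have $\Theta(\sqrt n)$ neighbors even when $d=2$. We show that nearby pairs can nevertheless be charged evenly to the edges of $T$.

▶ **Lemma 5.** *If $G$ has $(\lambda,d)$-growth, then at each level $i$ there are at most $n+128K^2\lambda^{2/d}n^{2-2/d}$ pairs of distinct centers at distance at most $3K2^i$.*

**Proof.** Put $\rho=2^i$. Fewer than $n$ pairs contain $r$. Any other center $q$ has a band $j\ge1$. Its *stem* is the part of the tree path from $r$ to $q$ between depths $(j-1)\rho$ and $j\rho$.

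Say that two parts of $T$ *overlap* if they share a segment of positive length. Stems of distinct centers do not overlap, since overlapping stems have the same band and the same anchor.

Let $\mu(q)$ be the number of tree edges that overlap the stem of $q$. If such an edge has deeper endpoint $x$, then $x$ lies on the tree path to $q$, and
$$(j-1)\rho<h(x)\le h(q)<(j+1)\rho.$$
In particular, $\delta(x,q)<2\rho$. A given $x$ allows at most two values of $j$, and $x$ and $j$ together determine the anchor. So each tree edge overlaps at most two stems, and
$$\sum_{q\ne r}\mu(q)\le2n. \tag{3}$$

We charge each pair to a member with the larger value of $\mu$. Fix $q$, and let $t\ge1$ be the number of centers $p\ne r$ with $\delta(p,q)\le3K\rho$ and $\mu(p)\le\mu(q)$. At most $t$ pairs are charged to $q$.

Let $m$ be the number of tree edges that overlap the stems of these $t$ centers. Then $m\le t\mu(q)$ and $m\le n$. Each of these edges has an endpoint in $B(q,R)$, where $R=4K\rho$.

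For each such edge, take the total length that it shares with the $t$ stems. Sort these values as $s_1\ge\dots\ge s_m>0$. They sum to $t\rho$, and each is at most $2\rho\le R$. The first $k$ edges have length at least $s_k$, so the growth condition gives $k\le\lambda(R/s_k)^d$. Hence
$$t\rho=\sum_{k=1}^ms_k\le R\lambda^{1/d}\sum_{k=1}^mk^{-1/d}\le2R\lambda^{1/d}m^{1-1/d}.$$
Squaring and using both bounds on $m$, we get
$$t^2\le64K^2\lambda^{2/d}\,m\cdot m^{1-2/d}\le64K^2\lambda^{2/d}\,t\mu(q)\,n^{1-2/d}.$$
Dividing by $t$ and summing over $q$ with (3) proves the lemma. ◀

▶ **Theorem 6.** *On a network of $(\lambda,d)$-growth, the query complexity of* LEARN *is*
$$O\big(\lambda^2n\log n+\lambda\varepsilon^{-2}n^{2-2/d}\log\Phi\big),$$
*where the constant depends only on $d$. In particular, unweighted graphs of quadratic growth are reconstructed exactly with $O(n\log n)$ queries.*

**Proof.** The depths cost $n-1$ queries. By Lemmas 2 and 5, line 6 costs $O(\lambda\varepsilon^{-2}n^{2-2/d})$ queries on each of the $O(\log\Phi)$ levels.

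Every call to FIND-EDGE returns a different edge, so there are at most $\lambda n$ calls. By Lemma 3, their total cost is
$$O\Big(\lambda^2n\log n+\sum_e|B(y_e,6\ell(e))|\Big),$$
where $e$ ranges over the returned edges and $y_e$ is an endpoint of $e$.

The returned edges have lengths in $[1,\Phi]$. Split them into $O(\log\Phi)$ classes, each with lengths in an interval $[s,2s)$. Fix a class and a vertex $z$. If $z\in B(y_e,6\ell(e))$, then $e$ has length at least $s$ and an endpoint in $B(z,12s)$. There are at most $12^d\lambda$ such edges. The sum is therefore $O(\lambda n\log\Phi)$.

For unweighted graphs, take $\varepsilon=1$ and note that $\Phi\le n$. ◀

The bound on FIND-EDGE does not depend on which pairs it is called with. This lets us recover exact routes on demand, including those that use edges that are barely useful.

▶ **Corollary 7.** *On a network of $(\lambda,2)$-growth, any online sequence of $k$ requests for a shortest path can be answered exactly with $k+O(\lambda^2n\log n+\lambda n\log\Phi)$ distance queries in total.*

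**Proof.** Run LEARN with $\varepsilon=1$. On a request $(a,b)$, query $\delta(a,b)$, execute line 8 of Algorithm 1, and report a shortest $a$–$b$ path of $H$. All calls to FIND-EDGE still return distinct edges, so the proof of Theorem 6 bounds their total cost. ◀

## 5 Lower Bounds

In this section, a *learner* for a class of networks is a randomized algorithm that outputs a $(1+\varepsilon)$-spanner with probability at least $2/3$ on each member. We bound its expected number of queries on a worst-case member.

### 5.1 Dimension and Accuracy

We adapt the hidden-edge argument for stars [17, 13] to dead-end roads. A *leg* is a path from a *base* to a *tip* in which only the base has edges outside the path.

Suppose that $G_0$ has $t$ vertex-disjoint legs of length $L$, with bases $x_p$ and tips $y_p$, and let $\delta$ denote distance in $G_0$. For $p\ne q$, let $G_{pq}$ be $G_0$ with one more edge $y_py_q$, of length $\delta(x_p,x_q)$.

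▶ **Lemma 8.** *Let $\varepsilon>0$, and suppose that $\delta(x_p,x_q)<2L/\varepsilon$ for all $p,q$. Any learner for $G_0$ and all the $G_{pq}$ issues at least $\frac13\binom t2$ expected queries on $G_0$.*

**Proof.** A $u$–$v$ path that crosses the new edge from $y_p$ to $y_q$ has length at least
$$\delta(u,y_p)+\delta(x_p,x_q)+\delta(y_q,v).$$
Unless $u$ is a non-base vertex of leg $p$, we have $\delta(u,y_p)=\delta(u,x_p)+L$. Since $L=\delta(x_q,y_q)$, the displayed sum is then at least $\delta(u,v)$. The same argument applies to $v$ and leg $q$. So only a query between legs $p$ and $q$ distinguishes $G_{pq}$ from $G_0$.

Next, $\delta(y_p,y_q)=2L+\delta(x_p,x_q)>(1+\varepsilon)\delta(x_p,x_q)$. Every $(1+\varepsilon)$-spanner of $G_{pq}$ therefore contains the new edge. The learner outputs this edge with probability at least $2/3$ on $G_{pq}$ and at most $1/3$ on $G_0$.

With the same random bits, the two runs agree until a query between legs $p$ and $q$ is made. Such a query must thus occur on $G_0$ with probability at least $1/3$. Summing over the pairs proves the lemma. ◀

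▶ **Theorem 9.** *Fix an integer $d\ge2$ and let $\lambda=2d\,3^d+1$. For $n^{-1/d}\le\varepsilon\le1/(2d)$, every learner for networks of $(\lambda,d)$-growth issues $\Omega(\varepsilon^{-2}n^{2-2/d})$ queries. This holds even if all edges have length 1, except for at most one edge of integer length $O(n^{1/d})$.*

**Proof.** Put $J=\lfloor1/(2d\varepsilon)\rfloor$, $L=\lfloor n^{1/d}/J\rfloor-1$ and $M=J(L+1)$. Then $1\le J\le n^{1/d}/4$, $L\ge3$ and $\frac34n^{1/d}\le M\le n^{1/d}$.

We build $G_0$ on $\{0,\dots,M-1\}^d$ from unit grid edges, and call the last coordinate the height. We include:

- all grid edges inside the $J$ horizontal sheets whose heights are multiples of $L+1$;
- the vertical line through the origin, called the *spine*;
- an upward leg of length $L$ from every sheet vertex off the spine.

Finally, we extend the spine downward until there are exactly $n$ vertices.

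There are $t=J(M^{d-1}-1)=\Omega(n^{1-1/d}/\varepsilon)$ legs. Any two bases are joined through the spine by a route of length less than $2dM\le(L+1)/\varepsilon\le2L/\varepsilon$. Lemma 8 gives the bound.

We still have to check the growth condition. The new edge of $G_{pq}$ has length at least $\|x_p-x_q\|_1=\|y_p-y_q\|_1$. So in all these networks, distances are at least $L_1$ distances, and $|B(v,R)|\le(3\max\{1,R\})^d$. For $s\le1$, at most $2d\,3^d(R/s)^d+1$ edges touch this ball. For $s>1$, only the new edge can count. ◀

Taking $d=2$ and $\varepsilon=n^{-1/2}$ shows that learning every edge takes $\Omega(n^2)$ queries, even when the average edge length is $1+o(1)$. So the parameter $\varepsilon$ cannot be avoided, and subdivision does not reduce the weighted problem to the unweighted one unless the new vertices can be queried.

Planarity cannot replace the growth condition either. Take a path of $t$ vertices with unit edges, and attach to each vertex one edge of length $\lceil\varepsilon t\rceil$. Every $G_{pq}$ is then outerplanar with maximum degree 3. Lemma 8 gives a lower bound of $\Omega(n^2)$ for every fixed $\varepsilon>0$.

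### 5.2 Unweighted Graphs of Quadratic Growth

The lower bound of [2] hides the leaf labels of a balanced tree, which has exponential growth. We stretch such a tree and give a short counting proof.

▶ **Theorem 10.** *There is a class of unweighted trees of quadratic growth for which every learner issues $\Omega(n\log n)$ queries, for any $\varepsilon$.*

**Proof.** Take a complete binary tree with $N=2^k$ leaves, where $n/8<N\le n/4$. Replace the edge above each node of height $j$ by a path of $2^{\lfloor j/2\rfloor}$ edges. Heights will always refer to the original tree. The subtree at a node of height $j$ now has at most $4\cdot2^j$ vertices. Attach a path at the root to reach $n$ vertices.

For $R\ge1$, let $j$ be least with $2^{\lfloor j/2\rfloor}>2R$, so that $2^j\le16R^2$. If $j\le k$, then nodes of height at least $j$ are more than $2R$ apart. A ball of radius $R$ then meets at most one subtree rooted at height $j$, and has $O(R)$ other vertices. If $j>k$, the tree without the added path has $O(R^2)$ vertices. Either way, Lemma 1(a) applies.

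Reveal the whole tree except for the labels of its $N$ leaves, which are assigned uniformly at random. This gives $N!/2^{N/2}=2^{Nk-O(N)}$ equally likely trees. Each is its own only spanner.

Call the $N$ labels and the $N$ leaf positions *tokens*. Any distance query can be simulated by asking for the height of the lowest common ancestor of two tokens. Indeed, a revealed vertex can be represented by a leaf position below it, and distances to the added path are already known.

Fix a deterministic algorithm. For each $j\in\{0,\dots,k-1\}$, partition the tokens into the connected components formed by earlier queries with answer at most $j$. For a new query, let $j^*$ be the least $j$ at which its tokens share a component, or $k$ if there is none. Its answer $a$ satisfies $a\le j^*$. It causes exactly $j^*-a$ merges, one in each partition $j$ with $a\le j<j^*$.

The values $j^*-a$ determine the run, and they sum to at most $2Nk$. So the number of runs with at most $q=\lfloor Nk/20\rfloor$ queries is at most
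$$\binom{2Nk+q}{q}\le(41e)^{Nk/20}<2^{Nk/2}.$$
The algorithm is therefore correct within $q$ queries with probability $o(1)$. Averaging over its random bits, a learner must issue more than $q$ queries with probability at least $2/3-o(1)$. ◀

## 6 Comparison with Voronoi Clustering and Future Work

### 6.1 Combs and $d_{\max}$

One might hope that a better analysis of the algorithm of [1] would give a quasilinear bound in the models of Lemma 1. We show that it cannot.

That algorithm picks centers uniformly at random without replacement, until every cell has size at most a fixed constant. Two of its cells are neighbors if they share a vertex, and $d_{\max}$ is the largest number of neighbors of a cell during the run. We use two of its properties:

1. A new center is queried against all vertices of each cell that contains it [1, Algorithm 2].
2. Call the most recently chosen of the centers nearest to an edge its *owner*, where distance is measured to the nearer endpoint. Both endpoints of an edge lie in its owner's cell [1, proof of Theorem 1].

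The *comb* has vertex set $\{0,\dots,M-1\}^2$, all vertical unit edges, and the horizontal unit edges at height 0. It belongs to all three models of Lemma 1. We call its columns *teeth* and their lowest vertices *feet*.

▶ **Theorem 11.** *On the comb with $M=s^2$ and $n=M^2$, the algorithm of [1] issues $\Omega(n^{5/4})$ expected queries. With probability bounded away from zero, $d_{\max}=\Omega(n^{1/4})$.*

**Proof.** Let $s$ be large. While there are at most $M/2$ centers, some tooth has no center. All edges of such a tooth have the same owner, so the tooth lies in one cell and the algorithm continues.

Consider the state with $k$ centers, where $M/4\le k\le M/2$. Call a center *low* if its height is at most $2s$, and let $Y$ count the low centers. Then $\mathbb E[Y]\le s+1$.

Call a tooth *served* if it has no center and its foot is within distance $2s$ of a center. A tooth has no center with probability at least $1/2$. At least $M$ vertices outside it are within distance $2s$ of its foot. So it is served with probability at least $\frac12(1-e^{-1/4})>\frac1{10}$. The number $X$ of served teeth thus has $\mathbb E[X]\ge M/10$.

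Grouping the served teeth by owner gives at most $Y$ groups, each inside one cell. The next center lands in a group of $m$ teeth with probability at least $m/M$, and it then costs at least $mM/2$ queries. Given the current state, its expected cost is at least
$$\sum_{\text{groups}}\frac{m^2}{2}\ge\frac{X^2}{2Y},$$
where $0/0$ is read as 0. By the Cauchy–Schwarz inequality, $\mathbb E[X^2/Y]\ge\mathbb E[X]^2/\mathbb E[Y]=\Omega(M^{3/2})$. Summing over $k$ gives $\Omega(M^{5/2})=\Omega(n^{5/4})$.

For the second claim, take $k=\lfloor M/2\rfloor$. Call a tooth *split* if it has exactly one center, that center has height at least $M/2$, and its foot is within distance $2s$ of a center. The first two conditions hold with probability at least $1/8-o(1)$. Given these, the third holds with probability at least $1-e^{-1/4}$.

There are only $M$ teeth, so with constant probability $\Omega(M)$ of them are split. By Markov's inequality, with constant probability we also have $Y=O(s)$ at the same time.

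The edges of a split tooth have exactly two owners: its own center, and the most recent of the centers nearest to its foot, which is low. Two consecutive edges have different owners, so these two cells share a vertex. Some low center therefore has $\Omega(M/s)=\Omega(n^{1/4})$ neighboring cells. ◀

This does not contradict the measurements in [1]. It shows that the models of Lemma 1 do not by themselves explain them.

### 6.2 Future Work

Our algorithm tests distances for equality and inserts vertices one at a time. It would be useful to handle noisy answers and one-way streets, and to use few rounds of parallel queries. We do not know whether the factor $\log\Phi$ in Theorem 6 can be replaced by $\log n$, as it can for pair decompositions of known graphs [11]. Our bound also does not cover the $O(\sqrt n)$ exceptional disks that the full model of [7] allows.

## 7 Conclusions

We gave a deterministic algorithm that learns undirected networks of quadratic growth from exact distance queries. It is exact on unweighted graphs and returns a $(1+\varepsilon)$-spanner on weighted ones. For fixed $\varepsilon$ and polynomial diameter, its query complexity is an optimal $O(n\log n)$. The lower bounds show why weighted road networks are tractable: for small fixed $\varepsilon$, quasilinear learning fails in growth dimension three and for planar networks of bounded degree, but it succeeds in growth dimension two.
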